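\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\BA}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\uk}{\sqsubseteq}
\newcommand{\drem}{\mathbin{\top}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\EL}{\mathcal{EL}_{\bot}}
\newenvironment{postulate}[1]{\par\medskip\noindent{\bf(#1)}\hspace{0.5em}}{\par\medskip}

\begin{document}

\title{Convergent Revision of Skolemized Ontologies\\ by Counting Reinterpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinterpretation operators resolve a conflict between an ontology and a trigger by renaming symbols and keeping as many bridging axioms as possible. We ask whether a receiver who does this at every step comes to agree with a consistent sender. For the known weak and strong operators she need not, whatever selection function she uses. We therefore add ground instances of the bridging axioms and give the $i$-th ground atom the weight $(2c+1)/2^i$ after it has been reinterpreted $c$ times. On every consistent sequence of first-order triggers in Skolem form, this atom is then reinterpreted at most $2^{i-1}$ times, and every existential consequence of the axioms that are sent infinitely often is entailed from some step on. When there are only $n$ ground atoms, we characterize the weights that stabilize by a walk on the $n$-cube, and we show that counting is in the worst case as good as any history-dependent choice of one maximal set of bridging axioms. For such choices the optimal number of conflicts on consistent sequences is $2^n-1$ in general and $2n-1$ for Horn triggers. Without Skolem form, convergence is impossible for every family of bridging axioms that contains the simple ones and only limits change.
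\end{abstract}

\section{Introduction}

In iterated ontology revision a receiver integrates a sequence of triggers, which are fragments of a sender's ontology. Reinterpretation operators \cite{EO10,Oz16} treat a conflict as a sign that the two agents use some symbol differently. The receiver moves her reading of the symbol to an internal name, accepts the trigger, and connects the two readings by a maximal consistent set of bridging axioms.

The purpose of this procedure is that the receiver should adapt to the sender's terminology. It is not clear that she does. The repair for one trigger can undo the repair for another, so that the same conflicts return forever. Eschenbach and \"Oz\c{c}ep \cite{EO10} studied this question for triggers that are single literals. They gave conditions under which their weak operators stabilize and showed that stronger ones may fail to. \"Oz\c{c}ep \cite{Oz16} turned to complex triggers and found that the iteration postulates of Darwiche and Pearl \cite{DP97} fail. He closed with a suggestion: let the number of past reinterpretations of a symbol determine a weight, and let the weights decide what to reinterpret next.

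Weights cannot restore the postulates of Darwiche and Pearl, since some of the counterexamples in \cite{Oz16} leave nothing to select. This paper shows that they do solve the adaptation problem for complex triggers, provided that bridging axioms and counters are attached to ground atoms and the sender communicates in Skolem form. There are three main results.

\begin{enumerate}
\item One explicit choice of weights works for all such senders. If the sequence of triggers can be cut into $s$ consistent blocks, then the $i$-th ground atom is reinterpreted at most $s2^{i-1}$ times. Every existential consequence of the axioms that are sent infinitely often is eventually entailed and never lost again (Theorem~\ref{thm:main}).
\item With $n$ ground atoms, the worst case of any choice of weights can be read off exactly from a walk on the $n$-cube. Plain counts fail for $n\geq 3$, whereas almost all rescalings of the counts succeed. The explicit weights trace a Gray code and cause at most $s(2^n-1)$ conflicts. No rule for choosing one maximal set of bridging axioms does better, even with access to the whole history (Theorem~\ref{thm:exact}).
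\item For consistent sequences of Horn triggers, one bit per atom suffices, and each atom is reinterpreted at most twice. With $n$ ground atoms this gives at most $2n-1$ conflicts. A rule that otherwise sees only the trigger and the public content of the ontology needs $n-O(\log n)$ bits to stabilize at all (Theorem~\ref{thm:horn}).
\end{enumerate}

A receiver could of course agree with the sender by giving up her ontology and collecting the triggers. The difficulty lies in keeping a \emph{maximal} set of bridging axioms at every step. Under this requirement neither of the two provisos above can simply be omitted (Proposition~\ref{prop:negative}).

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:operators} defines the operators. Section~\ref{sec:postulates} states two postulates for the long run and the results on their fulfillment. Related work and a conclusion follow. The proofs are collected in the appendix.

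\section{Terminology and Logical Preliminaries}\label{sec:prelim}

The \emph{public vocabulary} $\V$ consists of finitely many predicate symbols and at most countably many function symbols, among them at least one constant. The receiver also has an unlimited supply of \emph{internal} predicate symbols. Description logic (DL) axioms abbreviate their usual first-order translations.

Except in Proposition~\ref{prop:negative}, an \emph{ontology} is a finite set of universal first-order sentences without equality. Every first-order theory with finitely many predicates can be communicated in such pieces. The sender Skolemizes each axiom once and for all. Equality, if needed, becomes an ordinary predicate whose axioms belong to her theory. This does not change the consequences in the original vocabulary.

Fix an enumeration $p_1,p_2,\dots$ of the ground atoms over $\V$. A \emph{valuation} $x$ is a set of these atoms, regarded as a Herbrand interpretation, and $x(i)\in\{0,1\}$ is the truth value of $p_i$. Symmetric difference is written $\sd$. We use two standard facts. By Herbrand's theorem, a set of universal equality-free sentences is consistent iff it has a Herbrand model iff every finite set of its ground instances is consistent. Moreover, a consistent set of Horn clauses has a least Herbrand model. An \emph{existential sentence} has the form $\exists\bar y\,\psi$ with $\psi$ free of quantifiers and equality. Ground assertions and Boolean conjunctive queries are examples.

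As in \cite{Oz16}, $\BA\drem O$ is the set of inclusion-maximal subsets of $\BA$ that are consistent with $O$. We call its elements \emph{remainders}.

The initial ontology $O_0$ and each of the triggers $T_1,T_2,\dots$ is a consistent ontology over $\V$. A finite or infinite sequence of triggers is \emph{$s$-consistent} if it can be cut into at most $s$ intervals, called blocks, each of which has a consistent union. It is \emph{consistent} if it is $1$-consistent, and \emph{eventually consistent} if it is $s$-consistent for some $s$. The last notion allows the sender finitely many errors or changes of mind. An axiom is \emph{recurring} if it belongs to infinitely many triggers.

\section{Reinterpretation Operators}\label{sec:operators}

We use the form of reinterpretation in which every public predicate is internalized at every step \cite{Oz16}. The substitution $\sigma_k$ of step $k$ replaces each public predicate $P$ by a fresh internal one and leaves all other symbols alone. When the step is clear, we write $P'$ for $P\sigma_k$ and $p'$ for $p\sigma_k$.

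\begin{definition}\label{def:scheme}
Let $\BA_k$ be the set of candidate bridging axioms for step $k$. A \emph{selection function} $\gamma$ chooses a nonempty set of remainders, possibly depending on $O_0,T_1,\dots,T_k$. The result of step $k$ is
\[
O_k=O_{k-1}\sigma_k\cup T_k\cup X_k,\qquad
X_k=\bigcap\gamma\bigl(\BA_k\drem(O_{k-1}\sigma_k\cup T_k)\bigr).
\]
The function $\gamma$ is \emph{maxichoice} if it always chooses one remainder. Step $k$ is a \emph{conflict} if $O_{k-1}\cup T_k$ is inconsistent.
\end{definition}

For the \emph{weak} operators of \cite{Oz16} the candidates are the \emph{simple} bridging axioms $P'\uk P$ and $P\uk P'$, that is, the universally quantified implications between $P$ and $P'$. For the \emph{strong} operators they are the axioms $C\sigma_k\uk P$ with $O_{k-1}\models C\uk P$ and $P\uk C\sigma_k$ with $O_{k-1}\models P\uk C$. Here $C$ is built from the symbols of $O_{k-1}$ with $\sqcap,\sqcup,\neg,\exists$.

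Our operators extend the candidates of the weak operators by finitely many of their own instances.

\begin{definition}
Fix positive integers $n_1\leq n_2\leq\cdots$ such that each ground atom belongs to the \emph{window} $\{p_1,\dots,p_{n_k}\}$ for some $k$. For a \emph{pointwise} reinterpretation operator, $\BA_k$ consists of the simple bridging axioms and of
\[
p'\to p,\qquad p\to p'\qquad\text{for all $p$ in the window of step $k$.}
\]
An atom $p$ in the window is \emph{lowered} at step $k$ if $(p'\to p)\notin X_k$, and \emph{raised} if $(p\to p')\notin X_k$. In either case it is \emph{reinterpreted}. The \emph{counter} $c_i^k$ is the number of steps among $1,\dots,k$ at which $p_i$ is reinterpreted.
\end{definition}

The windows may grow arbitrarily fast; their role is to keep every $O_k$ finite. By the \emph{finite case} we mean that there are only $n\geq1$ ground atoms and that every window contains all of them. This covers function-free ontologies over finitely many constants.

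Any linear order on $\BA_k$ yields a remainder by \emph{greedy selection}. One goes through the candidates in order and keeps each one that is consistent with $O_{k-1}\sigma_k\cup T_k$ and the candidates kept so far.

\begin{definition}
A \emph{weight scheme} is a real-valued function $w(i,c)$ that is nondecreasing in $c$. Put $\key(i,c)=(w(i,c),i)$ and compare keys lexicographically. The \emph{counting operator} for $w$ is the pointwise operator with the following greedy selection at step $k$. It goes through the atoms $p_i$ of the window in decreasing order of $\key(i,c_i^{k-1})$ and considers the two axioms for each. Then it considers the simple bridging axioms in a fixed order. The \emph{dyadic operator} is the counting operator for
\[
w(i,c)=\frac{2c+1}{2^i}.
\]
\end{definition}

Thus an atom becomes harder to reinterpret each time that it is reinterpreted.

\begin{example}\label{ex:main}
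Let $O_0=\{\top\uk Q\}$, and let the sender alternate between
\[
T^+=\{P(a),\ Q\uk P\}\qquad\text{and}\qquad T^-=\{\neg P(b),\ Q\uk\neg P\},
\]
beginning with $T^+$. The union $T^+\cup T^-$ is consistent and says that $Q$ is empty. Enumerate the atoms as $Q(a),Q(b),P(a),P(b)$, so that their initial dyadic weights are $\frac12,\frac14,\frac18,\frac1{16}$. Step 1 is not a conflict and makes all four atoms true. Step 2 lowers $P(a)$ and $P(b)$, and step 3 raises them again. Now $P(a)$ has weight $\frac58$ and outweighs $Q(a)$. So step 4 lowers $Q(a)$, together with $P(b)$. Step 5 lowers $Q(b)$, and no further conflict occurs.
\end{example}

Pointwise operators have the properties that were put forward in \cite{Oz16} in favor of uniform reinterpretation. Item 2 below consists of the postulates (Preservation) and (Reconstruction) of that paper. Item 3 gives its postulates (RAGM 7) and (RAGM 8), which adapt those of \cite{AGM85}.

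\begin{proposition}\label{prop:basic}
For every pointwise operator the following holds.
\begin{enumerate}
\item $O_k$ is a consistent ontology containing $T_k$. If step $k$ is not a conflict, then $X_k=\BA_k$. In the finite case, every conflict reinterprets at least one atom.
\item For $k\geq1$ we have $O_0\sigma_1\subseteq O_k$, and $O_0\cup T_1\cup\dots\cup T_k\subseteq O_k\rho$ for some substitution $\rho$.
\item Let $\circ$ denote one step of greedy selection with a fixed order of the candidates. If $(O\circ T)\cup U$ is consistent for triggers $T,U$, then $O\circ(T\cup U)=(O\circ T)\cup U$.
\end{enumerate}
\end{proposition}

\section{Postulates for Convergent Reinterpretation}\label{sec:postulates}

Both postulates range over all initial ontologies and all infinite, eventually consistent sequences. The first adapts the notion of stability from \cite{EO10}.

\begin{postulate}{Stability}
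Only finitely many steps are conflicts.
\end{postulate}

\begin{postulate}{Convergence}
If an existential sentence $\varphi$ over $\V$ follows from the recurring axioms, then $O_k\models\varphi$ for all sufficiently large $k$.
\end{postulate}

In words, the receiver eventually gives each of the sender's answers to existential queries, including answers that depend on several triggers. The restriction to recurring axioms is needed. If $p\vee q$ is accommodated by raising $p$, and $\neg p$ arrives next, then a minimal change loses $p\vee q$ until it is sent again.

For pointwise operators (Stability) is the stronger postulate. After the last conflict all simple bridging axioms are kept, so public consequences accumulate. By compactness, \emph{every} consequence of the recurring axioms over $\V$ is then eventually entailed.

We begin with two obstacles. Call a first-order candidate $\beta\in\BA_k$ \emph{change-limiting} if it has the following property. Whenever $\beta$ holds in a model of $O_{k-1}\sigma_k$, it still holds after the public predicates are altered so that each set $P\sd P'$ is replaced by a subset of itself. Simple, strong and pointwise bridging axioms are all change-limiting.

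\begin{proposition}\label{prop:negative}
In each of the following settings there are an initial ontology and a consistent sequence alternating between two triggers on which both postulates fail for every selection function.
\begin{enumerate}
\item The operator is weak or strong. The sequence of Example~\ref{ex:main} is a counterexample.
\item Ontologies may contain arbitrary first-order sentences, and each $\BA_k$ is a set of change-limiting sentences that contains the simple bridging axioms. The sets $\BA_k$ may be infinite and may depend on the history.
\end{enumerate}
\end{proposition}

By the first item, no weighting makes the operators of \cite{Oz16} converge. By the second, finer bridging axioms of the same kind do not help as long as existential witnesses are unnamed. The main result is that, with ground instances and Skolem form, counting is enough.

\begin{theorem}\label{thm:main}
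For every initial ontology and every $s$-consistent sequence of triggers, all universal and equality-free, the dyadic operator reinterprets $p_i$ at most $s2^{i-1}$ times. It fulfills (Convergence). In the finite case it has at most $s(2^n-1)$ conflicts, and so it fulfills (Stability).
\end{theorem}

The bound for $p_i$ does not depend on the size of the triggers, on the windows or on the number of other atoms. The operator need not know $s$.

The reason for the theorem is geometric. Consider what the counters would do if at every step just the lightest atom were reinterpreted.

\begin{definition}
The \emph{walk} of a weight scheme $w$ in dimension $n$ is defined as follows. Let $N(0)=(0,\dots,0)\in\mathbb{N}^n$. Obtain $N(u+1)$ from $N(u)$ by adding $1$ in the coordinate $i$ for which $\key(i,N_i(u))$ is least. The position of the walk at time $u$ is $v(u)=N(u)\bmod 2\in\{0,1\}^n$.

Its \emph{covering times} are $L_0=0$ and, for $s\geq1$, the least $L_s$ such that $v(L_{s-1}),\dots,v(L_s)$ include every vertex of $\{0,1\}^n$. If there is no such time, then $L_s$ and all later covering times are $\infty$.
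\end{definition}

Actual runs do not follow the walk, since a trigger can force many atoms to change at once, including heavy ones. However, the parity of a counter determines whether its atom has its original truth value. At some time the walk reaches parities that describe a model of the sender. The proof shows that the counters of the walk at that time form a ceiling which the actual counters cannot pass. In the finite case this argument is exact.

\begin{theorem}\label{thm:exact}
Consider pointwise operators in the finite case. Worst cases are taken over all initial ontologies and all $s$-consistent sequences.
\begin{enumerate}
\item Let $w$ be a weight scheme. If $L_s<\infty$, then in the worst case its counting operator has exactly $L_s$ conflicts and reinterprets $p_i$ exactly $N_i(L_s)$ times. If $L_s=\infty$, then some $s$-consistent sequence causes infinitely many conflicts. Hence the operator fulfills (Stability) iff the walk visits every vertex infinitely often.
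\item For every maxichoice selection function that fulfills (Stability) there is a counting operator whose worst-case numbers of conflicts and of reinterpretations of $p_i$ are no larger, simultaneously for all $s$ and $i$.
\item Every maxichoice selection function has at least $s(2^n-1)$ conflicts in the worst case. Every selection function whatsoever has at least $s(2^{n-1}-1)$.
\end{enumerate}
\end{theorem}

So, as far as the worst case of maxichoice selection is concerned, the counts are all that is worth remembering about the history. The weights themselves must be chosen with some care.

\begin{corollary}\label{cor:linear}
In the finite case with $n\geq3$, the plain counts $w(i,c)=c$ cause infinitely many conflicts on some consistent sequence. For every $n$, the weights $w(i,c)=(c+1)/\alpha_i$ fulfill (Stability) if the positive reals $\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb{Q}$.
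\end{corollary}

The exponential bound disappears for Horn triggers, if the selection also takes the direction of a change into account.

\begin{definition}
The \emph{Horn operator} is the pointwise operator that selects greedily at step $k$ from the following groups in turn, with a fixed order inside each group:
\begin{enumerate}
\item[(a)] the axioms $p_i'\to p_i$ with $c_i^{k-1}>0$;
\item[(b)] the axioms $p\to p'$ for all $p$ in the window;
\item[(c)] all remaining candidates.
\end{enumerate}
\end{definition}

This operator records only whether an atom has ever been reinterpreted. To compare it with other uses of memory, let $\Val(O)$ be the set of public parts of the Herbrand models of $O$. A selection function \emph{has $M$ memory states} if its choice and its next state are determined by its current state, by $\Val(O_{k-1})$ and by $T_k$, where the states range over a set of size $M$. The internal vocabulary may not be inspected, since it contains the entire history.

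\begin{theorem}\label{thm:horn}
Consider consistent sequences whose triggers consist of Horn clauses. The initial ontology need not be Horn.
\begin{enumerate}
\item The Horn operator reinterprets each atom at most twice, and (Convergence) holds on these sequences.
\item In the finite case it has at most $2n-1$ conflicts. No pointwise maxichoice operator has a smaller worst case.
\item In the finite case with $n\geq4$, a pointwise operator that has only finitely many conflicts on each of these sequences needs at least $\binom{n}{\lfloor n/2\rfloor}$ memory states. This holds even if each trigger is one ground Horn clause with at most two literals. The Horn operator has $2^n$ states.
\end{enumerate}
\end{theorem}

As an application consider $\EL$ in normal form. The axioms are $\top\uk B$, $A_1\sqcap A_2\uk B$, $\exists R.A\uk B$, $A\uk\exists R.B$, $A\uk\bot$, $R\uk S$ and atomic assertions. Following the canonical models of \cite{BBL05}, introduce one constant $e_B$ for each concept symbol $B$, and read $A\uk\exists R.B$ as
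\[
\forall y\,\bigl(A(y)\to R(y,e_B)\wedge B(e_B)\bigr).
\]
This reading with \emph{shared witnesses} strengthens the axiom, but it preserves the consistency of every set of axioms.

\begin{corollary}\label{cor:el}
Let $O_0$ and a consistent sequence of triggers be in $\EL$ normal form over a finite vocabulary, and read them with shared witnesses. Then the number of conflicts of the Horn operator is polynomial in the size of the vocabulary. Each step takes time polynomial in the sizes of the vocabulary, the current ontology and the trigger. Every recurring axiom, terminological or assertional, is entailed from some step on.
\end{corollary}

Table~\ref{tab:results} gives an overview.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|c}
Operator & Triggers & (Convergence) & Conflicts\\\hline\hline
weak or strong, any $\gamma$ & function-free Horn & $-$ & $\infty$\\
as in Proposition~\ref{prop:negative}.2, any $\gamma$ & first-order & $-$ & $\infty$\\\hline
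dyadic & Skolem form & $+$ & $2^n-1$\\
Horn & Horn & $+$ & $2n-1$
\end{tabular}
\caption{Worst cases on consistent sequences. The two finite numbers refer to the finite case and are optimal among pointwise maxichoice operators.}
\label{tab:results}
\end{table}

\section{Related Work}

The operator scheme, the stability question and the idea of counting come from \cite{EO10,Oz16}. Ground bridging axioms are not new either. In the finite case a single step is essentially a choice revision of Delgrande and Schaub \cite{DS03}, with implications in place of equivalences as in \cite{Oz12}. It makes an inclusion-minimal change of truth values, as do the operators of Satoh \cite{Sa88} and Winslett \cite{Wi88}. The contribution here is the way of selecting among such changes and its analysis over whole sequences.

Belief revision as a learning method has been studied by Kelly \cite{Ke99}, by Baltag, Gierasimczuk and Smets \cite{BGS19}, and recently by Baccini et al.\ \cite{BCGV25}. There an agent maintains a plausibility order on possible worlds, and minimality concerns changes to that order. In our setting the initial ontology is arbitrary, and minimality concerns the extensions of predicates. It is also classical that a model of a consistent theory can be approximated by trial and error \cite{Pu65}. For instance, the lexicographically least valuation satisfying all constraints seen so far changes its first $n$ values at most $2^n-1$ times. That procedure consults all earlier constraints, and its changes need not be minimal.

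On a complete valuation and a violated clause, a maxichoice step is a flip of focused local search for satisfiability. Comparing such a search with a fixed satisfying assignment goes back to Papadimitriou \cite{Pa91}, and indexing the values of a variable by the number of times it was resampled is familiar from Moser and Tardos \cite{MT10}. Prestwich \cite{Pr05} uses weights derived from flip counts as a heuristic. The complete local search methods of \cite{GM94,FR04} store derived constraints. The walk of the dyadic weights is the reflected Gray code \cite{Kn11}.

\section{Conclusion}

A receiver can keep a maximal set of bridging axioms at every step and still converge, on existential queries, to any eventually consistent sender who repeats her axioms in Skolem form. It suffices to count the reinterpretations of ground atoms. With finitely many atoms the conflicts cease, and no other maxichoice use of the history has a better worst case.

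In the presence of function symbols we have proved (Convergence) only. We make no claim there about (Stability) or about universal consequences. It also remains open which trigger languages besides Horn admit polynomially many conflicts with a selection function that stores only counters.

\section*{Appendix: Proofs}

For a pointwise operator, $O_m$ uses $m$ internal copies of the public predicates in addition to the public ones. So its Herbrand models are tuples $(x_0,\dots,x_m)$ of valuations, listed from the oldest copy to the public one. We call them \emph{traces} of $O_m$. By Definition~\ref{def:scheme}, a tuple is a trace iff $x_0\models O_0$ and, for $1\leq k\leq m$, $x_k\models T_k$ and the pair $(x_{k-1},x_k)$ satisfies $X_k$. In particular, $(x_0,\dots,x_k)$ is then a trace of $O_k$.

\subsection*{Proof of Proposition~\ref{prop:basic}}

1. The sets $O_{k-1}\sigma_k$ and $T_k$ share no predicate. Herbrand models of the two can therefore be combined. So remainders exist, and $O_k$ is consistent by induction. If $O_{k-1}\cup T_k$ has a model, interpret each $P'$ as $P$. This satisfies all candidates, and $\BA_k$ is the only remainder. If no atom is reinterpreted in the finite case, then a trace of $O_k$ has $x_{k-1}=x_k\models T_k$, so the step is not a conflict.

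2. The set $O_0\sigma_1$ has no public predicates and is not affected by later substitutions. For $\rho$, map every internal copy of a predicate to its public original.

3. Compare the greedy runs for $T$ and $T\cup U$, and suppose that they agree so far. A candidate rejected for $T$ is rejected for $T\cup U$. A candidate kept for $T$ is kept for $T\cup U$, because the set to be tested is contained in $(O\circ T)\cup U$. \qed

\subsection*{Proof of Proposition~\ref{prop:negative}}

\noindent\textbf{Proof of 1.} Use Example~\ref{ex:main}. We show by induction on $k\geq1$ that $O_k$ is consistent, entails $\top\uk Q$, and entails either $\top\uk A$ or $A\uk\bot$ for each concept symbol $A$ occurring in it. It follows that $P$ is universal after $T^+$ and empty after $T^-$. So every step after the first is a conflict, and the consequence $\neg Q(a)$ of $T^+\cup T^-$ is never entailed.

Step 1 keeps all candidates, and the claim holds. Let $k\geq2$ and consider the weak operator. If $T_k=T^-$, then $P'$ and $Q'$ are universal. The candidate $P'\uk P$ contradicts $\neg P(b)$. All the other candidates hold, together with $T^-$, if $Q$ is universal and $P$ is empty. So they form the only remainder. If $T_k=T^+$, then $P'$ is empty and $P\uk P'$ contradicts $P(a)$. All the other candidates hold if $P$ and $Q$ are universal. In both cases $Q'\uk Q$ is kept, and the claim follows.

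For the strong operator, note that $O_{k-1}$ has no roles. So every concept over its vocabulary is equivalent in $O_{k-1}$ to $\top$ or $\bot$. Given $O_{k-1}\sigma_k$, each strong candidate is thus trivially true or equivalent to a simple one. Since $Q'\uk Q$ is a strong candidate, the same argument applies. It also applies if constants are renamed and identities $a\doteq a'$ are added as candidates, as is allowed in \cite{Oz16}: the models just described can be taken to satisfy these identities.

\medskip
\noindent\textbf{Proof of 2.} Let $\lambda$ say that the binary predicate $<$ is irreflexive, transitive and dense, that every element has a larger one, and that $\exists u\forall y\,(P(y)\to y<u)$. Let
\[
\mu=\exists y\,\bigl(P(y)\wedge\forall z\,(y<z\to\neg P(z))\bigr),\qquad
\tau=Q(a)\wedge\forall y\,P(y).
\]
Take $O_0=\{\neg Q(a),\lambda\}$ and alternate between
\[
T^+=\{(\neg Q(a)\wedge\lambda\wedge\mu)\vee\tau\},\qquad
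T^-=\{(\neg Q(a)\wedge\lambda\wedge\neg\mu)\vee\tau\}.
\]
Their union is equivalent to $\tau$. We show by induction that $O_k$ is consistent and entails $\neg Q(a)\wedge\lambda$. Then $O_k$ alternately entails $\mu$ and $\neg\mu$, every step after the first is a conflict, and $Q(a)$ is never entailed.

In a model of $O_{k-1}\sigma_k$, let $u$ be a strict upper bound of $P'$ with respect to $<'$. The \emph{small repair} interprets $Q$ as $Q'$, interprets $<$ as $<'$, and puts
\[
P=P'\cup\{u\}\quad\text{if }T_k=T^+,\qquad
P=\{y\mid y<'u\}\quad\text{if }T_k=T^-.
\]
In the first case $u$ is maximal in $P$, and every element above $u$ bounds $P$. In the second, $u$ bounds $P$, and by density $P$ has no maximal element. So the small repair satisfies $T_k$, and $P\supseteq P'$. In particular $O_{k-1}\sigma_k\cup T_k$ is consistent, and remainders exist by compactness and Zorn's lemma.

Let $X$ be any remainder, and take a model of $O_{k-1}\sigma_k\cup T_k\cup X$. If $Q(a)$ is false in it, reset $Q$ to $Q'$. If $Q(a)$ is true, then $P$ is universal, and we pass to the small repair. Either way $T_k$ remains true, and for each public predicate the set of changed tuples is replaced by a subset. So $X$ remains true, and $Q\uk Q'$ now holds. By maximality, $Q\uk Q'$ belongs to $X$. Hence it belongs to $X_k$. Therefore $O_k$ entails $\neg Q(a)$ and, through $T_k$, also $\lambda$. \qed

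\subsection*{Proof of Theorem~\ref{thm:main}}

We need three lemmas. The second is the ceiling argument.

\begin{lemma}\label{lem:flip}
Let $(x_0,\dots,x_m)$ be a trace for a pointwise maxichoice operator, and let $p$ be in the window of step $k\leq m$. Then $p$ is raised at step $k$ iff $p\in x_k\setminus x_{k-1}$, and lowered iff $p\in x_{k-1}\setminus x_k$.
\end{lemma}

\begin{proof}
A candidate in $X_k$ is true in $(x_{k-1},x_k)$. A candidate outside $X_k$ is false there, since otherwise it could be added consistently to the remainder $X_k$. Apply this to $p\to p'$ and $p'\to p$.
\end{proof}

\begin{lemma}\label{lem:ceiling}
Run the counting operator for $w$ on an $s$-consistent sequence $T_1,\dots,T_m$. Consider the walk of $w$ in dimension $n=n_m$, and assume $L_s<\infty$. Then $c_i^m\leq N_i(L_s)$ for all $i\leq n$.
\end{lemma}

\begin{proof}
First observe that, for every time $u$ and all $i\neq j$,
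\begin{equation}\label{eq:keys}
c<N_i(u)\quad\Longrightarrow\quad\key(i,c)<\key(j,N_j(u)).
\end{equation}
Indeed, when the walk increased coordinate $i$ from $c$ to $c+1$, coordinate $j$ had some value $d\leq N_j(u)$. So $\key(i,c)<\key(j,d)\leq\key(j,N_j(u))$.

Since $O_m$ is consistent, it has a trace $(x_0,\dots,x_m)$. Fix one. For $i\leq n$ let $z_i=x_{e-1}(i)$, where $e$ is the first step whose window contains $p_i$. By Lemma~\ref{lem:flip},
\begin{equation}\label{eq:parity}
x_{k-1}(i)\equiv z_i+c_i^{k-1}\pmod 2\qquad\text{for }1\leq k\leq m,\ i\leq n_k.
\end{equation}
Let $t_r$ be a Herbrand model of the $r$-th block. By the definition of the covering times there is a $u_r$ with $L_{r-1}\leq u_r\leq L_r$ and
\begin{equation}\label{eq:target}
t_r(i)\equiv z_i+N_i(u_r)\pmod 2\qquad\text{for all }i\leq n.
\end{equation}
Write $c^k=(c_1^k,\dots,c_n^k)$. We claim that $c^k\leq N(u_r)$, coordinatewise, for every step $k$ of block $r$. This proves the lemma. As $c^0=0$ and $u_1\leq u_2\leq\cdots$, we may assume by induction that $c^{k-1}\leq N(u_r)$.

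Call an atom $p_i$ of the window \emph{saturated} if $c_i^{k-1}=N_i(u_r)$. By \eqref{eq:keys}, saturated atoms have larger keys than the other atoms of the window. Their bridging axioms are therefore considered first. By \eqref{eq:parity} and \eqref{eq:target}, $x_{k-1}$ and $t_r$ agree on every saturated atom. So the tuple $(x_0,\dots,x_{k-1},t_r)$ satisfies $O_{k-1}\sigma_k\cup T_k$ together with both bridging axioms of every saturated atom. Greedy selection keeps all these axioms, and the counters of saturated atoms do not change. The other counters of the window were below their bounds and increase by at most one. Counters outside the window remain $0$. Thus $c^k\leq N(u_r)$.
\end{proof}

\begin{lemma}\label{lem:limit}
If a pointwise operator reinterprets each atom only finitely often on an infinite sequence, then (Convergence) holds on that sequence.
\end{lemma}

\begin{proof}
Let the recurring axioms entail the existential sentence $\varphi$. Apply Herbrand's theorem to these axioms and $\neg\varphi$. It gives a finite set $G$ of ground instances of recurring axioms with $G\models\varphi$. From some step on, all atoms of $G$ are in the window and none of them is reinterpreted. At such a step, $O_{k-1}\models g$ implies $O_k\models g$ for each $g\in G$. Each $g$ is entailed at some later step, when its axiom recurs, and so it is entailed from then on. Since $G$ is finite, eventually always $O_k\models G$.
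\end{proof}

It remains to compute the walk of the dyadic weights in dimension $n$. The numbers $(2c+1)/2^i$ with $i\leq n$ are pairwise distinct. They are exactly the positive multiples of $2^{-n}$ that are not integers, and the walk uses them in increasing order. Between any two consecutive integers it takes the same sequence $R_n$ of $2^n-1$ directions, in which direction $i$ occurs $2^{i-1}$ times.

We have $R_1=(1)$. The sequence $R_n$ arises from $R_{n-1}$ by inserting $n$ at the beginning, at the end, and between any two consecutive entries. It therefore visits each vertex visited by $R_{n-1}$ with both values of coordinate $n$. By induction, $R_n$ visits all $2^n$ vertices from any starting point, and no shorter sequence can. Hence
\[
L_s=s(2^n-1),\qquad N_i(L_s)=s2^{i-1}.
\]
The second number does not depend on $n$. So Lemma~\ref{lem:ceiling} gives $c_i^m\leq s2^{i-1}$ for all $m$, and Lemma~\ref{lem:limit} gives (Convergence). In the finite case, Proposition~\ref{prop:basic}.1 bounds the number of conflicts by $\sum_{i\leq n}s2^{i-1}=s(2^n-1)$. \qed

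\subsection*{Proof of Theorem~\ref{thm:exact}}

The lower bounds use ontologies that determine a single valuation.

\begin{lemma}\label{lem:complete}
In the finite case let $\Val(O_{k-1})=\{x\}$. The remainders of step $k$ correspond to the inclusion-minimal sets $D$ with $x\sd D\models T_k$. If $E$ is the union of the selected sets $D$, then
\[
\Val(O_k)=\{y\mid y\models T_k,\ x\sd y\subseteq E\}.
\]
In particular, selecting one set $D$ gives $\Val(O_k)=\{x\sd D\}$.
\end{lemma}

\begin{proof}
Let $X(y)$ be the set of candidates true in $(x,y)$. The remainders are the maximal sets among the $X(y)$ with $y\models T_k$. Moreover, $X(y)\subseteq X(\tilde y)$ iff $x\sd\tilde y\subseteq x\sd y$. This proves the first claim. A candidate lies in every selected remainder iff it is not violated by changing any atom of $E$. So $X_k=X(x\sd E)$, which holds in $(x,y)$ iff $x\sd y\subseteq E$.
\end{proof}

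Against a maxichoice operator, the \emph{excluding sender} starts from $O_0=\{\neg p_1,\dots,\neg p_n\}$. At each step she sends the clause that is false only in the current valuation. Every step is a conflict. By Lemma~\ref{lem:complete} it changes exactly one atom and again leaves a single valuation. These valuations form an infinite walk on the cube. Define its covering times $L_r$ as before.

Suppose that $L_r$ is finite. The triggers of steps $L_{r-1}+1,\dots,L_r$ exclude the positions at times $L_{r-1},\dots,L_r-1$. By the minimality of $L_r$ these are not all vertices, so the triggers form a consistent block. Suppose instead that $L_{r-1}$ is finite and $L_r=\infty$. Then all triggers after step $L_{r-1}$ form a consistent block. Consequently:
\begin{quote}
$(*)$ If $L_s<\infty$, the first $L_s$ triggers of the excluding sender are $s$-consistent. If $L_s=\infty$, her whole infinite sequence is $s$-consistent.
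\end{quote}

\noindent\textbf{Proof of 1.} Against the excluding sender, a counting operator keeps both bridging axioms for every atom except the one with the least key. So it follows the walk of $w$, and $(*)$ gives the lower bounds. The upper bounds follow from Lemma~\ref{lem:ceiling}, Proposition~\ref{prop:basic}.1 and $\sum_iN_i(L_s)=L_s$. Finally, all covering times are finite iff every vertex is visited infinitely often.

\medskip
\noindent\textbf{Proof of 2.} Run the given operator against the excluding sender. By $(*)$ and (Stability), all covering times of the resulting walk are finite. So each direction is used infinitely often. Let $w(i,c)$ be the step at which direction $i$ is used for the $(c+1)$-th time. The walk of $w$ is this same walk. By item 1, the worst-case numbers for $w$ are the numbers reached after its first $L_s$ steps. By $(*)$, the given operator reaches them on an $s$-consistent sequence.

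\medskip
\noindent\textbf{Proof of 3.} Any $2^n-1$ triggers of the excluding sender have a common model. This gives the maxichoice bound.

For an arbitrary selection function let $n\geq2$, and use the same $O_0$. A round starts with a single valuation $x$ in which $p_n$ is false. First send the clause over $p_1,\dots,p_{n-1}$ that excludes just the values of $x$ on these atoms. This is a conflict. By Lemma~\ref{lem:complete}, $p_n$ is false in all resulting valuations. Choose one of them, $y$, and send $p_n\vee\delta$, where $\delta$ is the conjunction of literals describing $y$ on $p_1,\dots,p_{n-1}$. This is not a conflict, and it leaves $y$ as the only valuation.

The triggers of any $2^{n-1}-1$ rounds have a common model: make $p_n$ true, and choose values of the other atoms that were not excluded. \qed

\subsection*{Proof of Corollary~\ref{cor:linear}}

For $w(i,c)=c$ the walk repeats the directions $1,2,\dots,n$. It visits only $2n$ vertices, so $L_1=\infty$ for $n\geq3$.

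For $w(i,c)=(c+1)/\alpha_i$ and any real $\theta\geq0$, the walk passes through the counter vector $(\lfloor\alpha_1\theta\rfloor,\dots,\lfloor\alpha_n\theta\rfloor)$. Kronecker's theorem \cite[Chapter~XXIII]{HW79} says that if $\beta_1,\dots,\beta_n$ are linearly independent over $\mathbb{Q}$, then for every $\theta_0$ the points $(\beta_1\theta,\dots,\beta_n\theta)$ with $\theta>\theta_0$ are dense modulo $1$. Apply it to $\beta_i=\alpha_i/2$. The number $\lfloor\alpha_i\theta\rfloor$ is even iff the fractional part of $\beta_i\theta$ is below $\frac12$. So every vertex is visited infinitely often. Both claims now follow from Theorem~\ref{thm:exact}.1. \qed

\subsection*{Proof of Theorem~\ref{thm:horn}}

\noindent\textbf{Proof of 1.} Let $t$ be a Herbrand model of all triggers. We show by induction on $k$ that every atom raised at step $k$ belongs to $t$, and that no atom reinterpreted earlier is lowered at step $k$.

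Fix a trace $(x_0,\dots,x_k)$ of $O_k$. Let $U$ be the set of atoms of $x_{k-1}$ that were reinterpreted before step $k$. By Lemma~\ref{lem:flip} each of them has been raised, so $U\subseteq t$ by induction. Hence $T_k\cup U$ has a least Herbrand model $y$, and $y\subseteq t$. The tuple $\pi=(x_0,\dots,x_{k-1},y)$ satisfies $O_{k-1}\sigma_k\cup T_k$ and all axioms of group (a). These are therefore kept, which proves the second assertion.

It follows that $x_k\models T_k\cup U$, so $y\subseteq x_k$. Thus $\pi$ also satisfies every axiom of group (b) that belongs to $X_k$. Now let $p$ be raised at step $k$. When $p\to p'$ was rejected, only axioms of groups (a) and (b) had been kept, and $\pi$ satisfies all of those. So $\pi$ falsifies $p\to p'$, which gives $p\in y\subseteq t$. This completes the induction.

Only the first reinterpretation of an atom can thus lower it. By Lemma~\ref{lem:flip}, raisings and lowerings alternate. So an atom is reinterpreted at most twice, and if twice, then it is first lowered and then raised. Lemma~\ref{lem:limit} gives (Convergence).

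\medskip
\noindent\textbf{Proof of 2.} Suppose that there are $2n$ conflicts by step $m$. Then every atom has been lowered and then raised. So $t$ contains all atoms, and so does $x_0$ in any trace of $O_m$. At the first conflict $k$ we have $x_{k-1}=x_0=t\models T_k$, a contradiction.

For the lower bound let $O_0=\{p_1,\dots,p_n\}$, and let $R$ initially contain all atoms. While $|R|\geq2$, send $\bigvee_{p\in R}\neg p$. By Lemma~\ref{lem:complete}, a maxichoice operator lowers exactly one $q\in R$. Send $q$, which restores the initial valuation, and remove $q$ from $R$. When one atom remains in $R$, send its negation. These are $2n-1$ conflicts. All triggers hold if just the last atom is false.

\medskip
\noindent\textbf{Proof of 3.} Again let $O_0=\{p_1,\dots,p_n\}$, with valuation $e$. For $i\neq j$ let $d_{ij}=d_{ji}$ be the clause $\neg p_i\vee\neg p_j$, written with the smaller index first. At the valuation $e$ its two remainders correspond to $\{p_i\}$ and $\{p_j\}$.

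Let $S\subseteq\{1,\dots,n\}$ have size $\lfloor n/2\rfloor\geq2$. Call a memory state \emph{good for $S$} if, in this state and at the valuation $e$, the trigger $d_{ij}$ makes the operator select only $\{p_i\}$, for all $i\in S$ and $j\notin S$. No state is good for two such sets $S\neq\tilde S$, as one sees by taking $i\in S\setminus\tilde S$ and $j\in\tilde S\setminus S$. So it suffices to show that every $S$ has a good state.

Suppose that $S$ has none. At the valuation $e$, whatever the state, there are $i\in S$ and $j\notin S$ such that $\{p_j\}$ is among the sets selected for $d_{ij}$. Choose $l\in S\setminus\{i\}$ and send
\[
d_{ij},\qquad p_l\to p_i,\qquad p_j.
\]
By Lemma~\ref{lem:complete}, the valuations after the first trigger include $e\setminus\{p_j\}$, and they differ from $e$ at most on $p_i$ and $p_j$. So the second trigger is not a conflict and leaves only $e\setminus\{p_j\}$. The third restores $e$. We can repeat this forever, with conflicts in every round. All the triggers are true in the valuation that falsifies exactly the atoms with indices in $S$. This contradicts the assumption on the operator.

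The order used by the Horn operator depends only on the set of atoms with positive counters, and its consistency tests depend only on $\Val(O_{k-1})$ and $T_k$. So it has $2^n$ states. \qed

\subsection*{Proof of Corollary~\ref{cor:el}}

Let $\I$ be a model of a set of axioms in normal form. Assign a nonempty set $Z_d$ to each constant $d$. For an individual name put $Z_a=\{a^\I\}$. Put $Z_{e_B}=B^\I$ if this set is nonempty, and $Z_{e_B}=\Delta^\I$ otherwise. Make $A(d)$ true iff $Z_d\subseteq A^\I$. Make $R(d,\tilde d)$ true iff every element of $Z_d$ has an $R^\I$-successor in $Z_{\tilde d}$.

If $\I\models A\uk\exists R.B$ and $A(d)$ is true, then $B^\I\neq\emptyset$, so $R(d,e_B)$ and $B(e_B)$ are true. If $\I\models\exists R.A\uk B$ and both $R(d,\tilde d)$ and $A(\tilde d)$ are true, then $Z_d\subseteq(\exists R.A)^\I\subseteq B^\I$. The other forms are immediate, with $A\uk\bot$ using $Z_d\neq\emptyset$. So shared witnesses preserve consistency.

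The translated axioms are function-free Horn clauses, and the number $n$ of ground atoms is polynomial in the size of the vocabulary. With all atoms in the window, Theorem~\ref{thm:horn}.2 bounds the conflicts. A step makes $|\BA_k|$ consistency tests on Horn clauses with at most two variables each, and grounding makes each test polynomial. After the last conflict public consequences accumulate, and each translated axiom entails its original. \qed

\end{document}
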